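# Approximation Algorithms for Uniformly Lower-Bounded Clustering under Every Monotone Symmetric Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider metric $k$-clustering with a uniform lower bound and a norm objective. At most $k$ facilities may be opened, and each opened facility must receive at least $L$ clients. The goal is to minimize a monotone symmetric norm of the vector of connection costs.

Our main result is a deterministic polynomial-time algorithm that violates neither $k$ nor $L$ and whose approximation ratio is one absolute constant for all such norms. More generally, we show that a uniform lower bound can be added to any downward-closed constraint on the opened facilities at a constant-factor loss. The main tool concerns hard-capacitated facility location with $d$ simultaneous budgets, on undirected networks with polynomially bounded integer data. We meet all budgets within a constant factor in time $2^{O(d)}$ times a polynomial. The constants are large and have not been optimized.

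**Keywords:** Clustering · Lower bounds · Symmetric norms · Capacitated facility location · Approximation algorithm

## 1 Introduction

In the lower-bounded facility location problem (LBFL), a facility may be opened only if enough clients are connected to it. Guha et al. [13] and Karger and Minkoff [16] introduced the problem and gave bi-criteria algorithms. For a uniform lower bound, Svitkina [21] obtained a true 448-approximation through a reduction to capacitated facility location (CFL). Ahmadian and Swamy [2] lowered the ratio to 82.6, and Li [17] obtained the ratio 4000 for facility-dependent bounds. The uniform case also models anonymity, since it hides every individual in a group of at least $L$ [1].

Han, Hao, Wu and Zhang [14] added a limit on the number of facilities. They gave one reduction that handles the lower-bounded $k$-median and several generalizations, meeting an $\alpha$ fraction of each bound at a loss of order $1/(1-\alpha)$. True constant ratios are now known for the sum of the connection costs [4] and for their maximum [1, 3]. Much less has been published for other objectives. Arutyunova and Schmidt [4] point out that the LBFL algorithms fail already for $k$-means, for which they give a bi-criteria algorithm. The algorithms of Bera et al. [6] for $\ell_p$ norms take time exponential in $k$.

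Without lower bounds, these objectives have a common theory. Byrka et al. [7] gave a constant ratio for ordered $k$-median, and Chakrabarty and Swamy [8] gave one for every monotone symmetric norm. A general norm amounts to $\Theta(\log n)$ simultaneous budgets, and combining them into a single sum gives only an $O(\log n)$ ratio [9]. Lower bounds make these budgets harder to control. A missing client may have to be supplied through a long chain of clusters, each passing one client to the next, so we must choose paths with vector costs. Even for a single minimum-norm path, the polynomial-time ratio of Chen et al. [9] is $O(\log\log n)$.

In this paper, we show that a uniform lower bound costs only a constant factor under every monotone symmetric norm.

- Given any set $A$ of facilities, we enforce the bound exactly using a subset of $A$. The cost is at most a constant times the cost of $A$ plus that of any lower-bounded clustering (Theorem 1).
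- This gives a constant ratio for uniformly lower-bounded $k$-clustering. In fact, we compute one polynomial-size list of solutions that contains a constant-factor approximation for every such norm (Theorem 3).
- The same reduction applies to opening costs and to knapsack and matroid constraints, whenever the problem without the bound can be approximated (Theorem 4).

The reduction to CFL follows Svitkina's idea that closing a facility creates a supply of clients [21]. The passage from norms to budgets follows [8, 9]. Most of the work lies in solving the resulting $d$-budget CFL in time $2^{O(d)}\mathrm{poly}(n)$ (Theorem 2), which is polynomial for $d=O(\log n)$. A local search first satisfies the demand at all but $O(d)$ vertices. We then reserve a network that can correct small errors among those vertices, and find a routing whose errors it can absorb.

The local search combines exchanges in the style of Pál et al. [19] with a logarithmic potential, as used in resource sharing [12]. The routing step uses randomized counters in the spirit of Morris [18], dyadic prefix sums [11] and pessimistic estimators [20].

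Section 2 presents the reduction, and Section 3 solves the $d$-budget CFL. Section 4 treats $k$-clustering and its generalizations. Section 5 discusses the constants and the limits of the results.

## 2 The Minimum-Norm Lower-Bounded Clustering Problem

Subsection 2.1 defines the two problems that we need. Subsection 2.2 presents the main algorithm and its analysis.

### 2.1 Preliminaries

A set $\mathcal F$ of facilities and a set $\mathcal D$ of $n$ clients lie in a metric space with distance $c$. We are given an integer $1\le L\le n$. An *$L$-clustering* is a map $\sigma:\mathcal D\to\mathcal F$ under which every facility in the image receives at least $L$ clients. These facilities are *opened*. We write $c(\sigma)=(c(j,\sigma(j)))_{j\in\mathcal D}$, and $c(A)=(c(j,A))_{j\in\mathcal D}$ for $A\subseteq\mathcal F$.

A norm is *symmetric* if it is invariant under permutations of the coordinates. It is *monotone* if $0\le x\le y$ implies $\|x\|\le\|y\|$. For a list $x$ of nonnegative numbers, let $\mathrm{Top}_r(x)$ be the sum of its $r$ largest entries, padding with zeros if necessary. This function is subadditive. If every entry of $x$ is charged to an entry of $y$ that is at least as large, and no entry is charged more than $\kappa$ times, then $\mathrm{Top}_r(x)\le\kappa\,\mathrm{Top}_r(y)$.

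**Lemma 1 ([15]; see [9, Lemma 3.2]).** *Let $x,y\in\mathbb R^n_{\ge0}$. If $\mathrm{Top}_r(x)\le \mathrm{Top}_r(y)$ for all $r\le n$, then $\|x\|\le\|y\|$ for every monotone symmetric norm.*

An instance of the *$d$-budget CFL* consists of the following.

- A connected undirected graph $(V,E)$ with an integer balance $b_v$ at each vertex. A negative balance is a demand, and a positive balance is a free supply.
- A set of *depots*. Depot $h$ is located at a vertex and has an integer capacity $u_h\ge0$.
- A cost vector in $\mathbb Z_{\ge0}^d$ for each edge and each depot, nonzero for edges.
- A budget vector $B\in\mathbb Z_{\ge1}^d$.

Let $N$ bound the numbers of vertices, edges and depots, and the absolute values of all these integers.

A *plan* $(X,U)$ is a multiset $X$ of arcs (oriented edges) together with a set $U$ of depots. Its cost is the sum of their cost vectors. Let $\mathrm{net}_X(v)$ be the out-degree minus the in-degree of $v$, and let $U_v$ be the set of depots of $U$ at $v$. The *spare* at $v$ is
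$$\mathrm{sp}(v)=b_v+u(U_v)-\mathrm{net}_X(v).$$
A vertex is *short* if its spare is negative. A plan is *feasible* if no vertex is short. We write $\overleftarrow X$ for $X$ with all arcs reversed.

We use flow decomposition in the following form. Suppose that $\mathrm{net}_X(v)\le\alpha_v-\beta_v$ for all $v$, where $\alpha_v,\beta_v$ are nonnegative integers. Then $X$ contains arc-disjoint paths, possibly trivial, such that at most $\alpha_v$ of them start at $v$ and exactly $\beta_v$ end at $v$.

### 2.2 Algorithm for the Lower-Bounded Clustering

Our algorithm calls Algorithm 2 of Section 3. Whenever a feasible plan of cost at most $B$ exists, that algorithm finds one of cost at most $KB$, where $K=868$.

**Algorithm 1** (input: a nonempty set $A\subseteq\mathcal F$)

**Step 1 Construct a network.**

For $i\in A$, let $R_i$ be the distance from $i$ to its $\lceil3L/4\rceil$-th nearest client. Scan $A$ by nondecreasing $R_i$, and keep $i$ if $c(i,v)>2R_i$ for every $v$ kept earlier. Call the kept facilities *sites*, and denote their set by $V$.

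Assign every client to a nearest site, and let $n_v$ be the number assigned to $v$. If all $n_v\ge L$, output this assignment and stop.

Otherwise $|V|\ge2$. Let $\nu(v)$ be a nearest other site to $v$, and set $\ell_v=c(v,\nu(v))$. Take the complete graph on $V$, with $b_v=n_v-L$ and one depot of capacity $L$ at each site. We identify each depot with its site. The list $\mathrm{len}(X,U)$ has one entry $c(x,y)$ for each arc $(x,y)\in X$, and $L$ entries $\ell_v$ for each $v\in U$.

**Step 2 Solve instances of the $d$-budget CFL.**

Let $s_0=\lceil\log_2n\rceil$ and $d=s_0+2$. Enumerate every distance $\Delta$ between two sites, and every nondecreasing sequence $B_1,\dots,B_{s_0}$ of powers of two in $[1,6n]$. For each choice, define costs as follows and run Algorithm 2.

- Coordinate $s\le s_0$ counts the entries of len that exceed $\Delta/2^s$. Its budget is $B_s$.
- One further coordinate charges $K+1$ for each entry that exceeds $\Delta$. Its budget is 1.
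- The last coordinate counts all entries. Its budget is $3n$.

**Step 3 Construct an $L$-clustering from each feasible plan $(X,U)$ found.**

**Step 3.1 Reduce the out-degrees.** Set $\theta=\lceil L/8\rceil$ and delete all arcs entering $U$. All arcs start unmarked. While some site $x$ has $\theta$ unmarked outgoing arcs, take $\theta$ of them as a *batch*, and let $(x,w)$ be the shortest. Replace each arc $(x,y)$ of the batch by a marked arc $(w,y)$. Add $w$ to $U$, and delete all arcs entering $w$, including loops.

**Step 3.2 Move clients.** For each arc $(x,y)$, move to $y$ one client that Step 1 assigned to $x$. Use a different client for each arc.

**Step 3.3 Close sites.** All sites start open. Call an open site *deficient* if it has fewer than $L$ clients. While some deficient $v$ has $\nu(v)$ open, close $v$ and move its clients to $\nu(v)$. Then close every remaining deficient $v$ and move its clients to $\nu(\nu(v))$. Output the resulting assignment.

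**Theorem 1.** *Algorithm 1 runs in polynomial time and outputs a list of $L$-clusterings that open only facilities of $A$. For every $L$-clustering $\sigma^*$, the list contains a clustering $\sigma$ such that*
$$\|c(\sigma)\|\le C\big(\|c(A)\|+\|c(\sigma^*)\|\big)$$
*for all monotone symmetric norms, where $C=5\cdot10^6$.*

Fix $\sigma^*$, and write $a=c(A)$, $o=c(\sigma^*)$ and $\delta=c(V)$. In the following four lemmas, $T$ stands for $\mathrm{Top}_r$ with an arbitrary $r\le n$. None of the constructions depends on $r$.

**Lemma 2.** *Every site has $n_v\ge3L/4$, and $T(\delta)\le3T(a)+10T(o)$.*

*Proof.* Distinct sites $v,w$ satisfy $c(v,w)>2\max(R_v,R_w)$. So every client within distance $R_v$ of $v$ is assigned to $v$, which proves the first claim.

Let $\mu_j$ be the $\lceil3L/4\rceil$-th smallest connection cost in the cluster of $\sigma^*$ that contains $j$. More than a quarter of that cluster pays at least $\mu_j$, so $T(\mu)\le4T(o)$. If $i\in A$ is nearest to $j$, then $R_i\le a_j+o_j+\mu_j$, and some site lies within $2R_i$ of $i$. Hence $\delta_j\le3a_j+2o_j+2\mu_j$. ∎

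This proves the required bound if Step 1 stops. Assume from now on that it does not.

**Lemma 3.** *There is a feasible plan whose list $\mathrm{len}^*$ has at most $3n$ entries and satisfies $T(\mathrm{len}^*)\le6(T(o)+T(\delta))$.*

*Proof.* Map each facility opened by $\sigma^*$ to a nearest site. Let $w_j$ be the image of $\sigma^*(j)$, and let $v_j$ be the site of $j$ in Step 1. Then
$$c(v_j,w_j)\le2c(v_j,\sigma^*(j))\le2(\delta_j+o_j).$$
Let $X$ contain the arc $(v_j,w_j)$ for each $j$ with $v_j\ne w_j$. Let $U$ consist of the sites that are not images.

A site $v\notin U$ equals $w_j$ for at least $L$ clients, so $n_v-\mathrm{net}_X(v)\ge L$. A site $v\in U$ has $\mathrm{net}_X(v)=n_v=b_v+L$. Thus the plan is feasible.

Each $v\in U$ has at least $3L/4$ outgoing arcs, all of length at least $\ell_v$. Its $L$ entries can therefore be charged to these arcs, at most two to each. Both bounds follow. ∎

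**Lemma 4.** *Step 2 finds a feasible plan with $T(\mathrm{len})\le(4K+1)T(\mathrm{len}^*)$.*

*Proof.* The empty plan is infeasible, so $\mathrm{len}^*$ has a largest entry $\Delta$. Let $M^*(t)$ count its entries that exceed $t$. Take $B_s$ to be the least power of two that is at least $M^*(\Delta/2^s)$. The plan of Lemma 3 meets these budgets, so Algorithm 2 returns a feasible plan of cost at most $KB$.

Let $M(t)$ count the entries of the returned list that exceed $t$. Then $M(t)=0$ for $t\ge\Delta$. For $\Delta/2^s\le t<\Delta/2^{s-1}$ with $1\le s\le s_0$,
$$M(t)\le KB_s\le2KM^*(\Delta/2^s)\le2KM^*(t/2).$$
Therefore
$$T(\mathrm{len})=\int_0^\infty\min(r,M(t))\,dt\le r\Delta/2^{s_0}+4K\,T(\mathrm{len}^*).$$
The first term is at most $\Delta\le T(\mathrm{len}^*)$. ∎

**Lemma 5.** *Step 3 turns any feasible plan into an $L$-clustering $\sigma$ with $T(c(\sigma))\le T(\delta)+18T(\mathrm{len})$.*

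*Proof.* Between iterations of Step 3.1 no arc enters $U$, so each iteration adds a new site to $U$. A site that stays outside $U$ keeps its in-degree and gains no outgoing arc. It therefore keeps $\mathrm{net}_X(v)\le n_v-L$.

At the end of Step 3.1, each site has at most $\theta-1$ unmarked and at most $\theta-1$ marked outgoing arcs. Since $2(\theta-1)<L/4$, Step 3.2 is possible and leaves more than $L/2$ clients at every site. Only sites of $U$ can then be deficient.

A site that receives clients in the loop of Step 3.3 has more than $L$ clients from then on, and stays open. If $v$ is deficient after the loop, then $\nu(v)$ was closed in the loop, so $\nu(\nu(v))$ is such a site. Hence the output is an $L$-clustering, and each client moves at most once in Step 3.3. Since $\ell_{\nu(v)}\le\ell_v$, closing $v$ moves fewer than $L$ clients, each by at most $2\ell_v$.

Each arc used in Step 3.2 comes from a distinct original arc and is at most twice as long. These moves contribute at most $2T(\mathrm{len})$.

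For Step 3.3, we charge $L$ copies of $\ell_v$ for each $v\in U$. If $v$ was in $U$ originally, we charge its own entries. Otherwise we charge the $\theta\ge L/8$ original arcs of its batch, each of which has length at least $\ell_v$. Batches are disjoint, so no entry is charged more than eight times. These moves contribute at most $16T(\mathrm{len})$. ∎

*Proof of Theorem 1.* Lemmas 2–5 give $T(c(\sigma))\le C(T(a)+T(o))$. The right side equals $T(C(a^\downarrow+o^\downarrow))$, where the arrows denote sorting in nonincreasing order. Lemma 1 and the triangle inequality give the bound for all norms.

Step 2 enumerates nondecreasing sequences of $O(\log n)$ terms from $O(\log n)$ values, and there are $n^{O(1)}$ of these. Each instance has $d=O(\log n)$ and $N=n^{O(1)}$. By Theorem 2 below, the running time is polynomial. ∎

## 3 The Multi-Budget Capacitated Facility Location Problem

In this section, a procedure may report failure if the assumed plan does not exist. Its time bound holds in either case.

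**Algorithm 2**

**Step 1 Satisfy all but a few vertices.** Compute a plan $(X,U)$ by Lemma 6.

**Step 2 Solve the residual instance.** Replace each balance by the spare under $(X,U)$, remove the depots of $U$, and replace $B$ by $79B$. Apply Lemma 7, and output the union of the two plans.

**Theorem 2.** *Algorithm 2 is deterministic and runs in time $2^{O(d)}N^{O(1)}$. If a feasible plan of cost at most $B$ exists, it finds a feasible plan of cost at most $868B$.*

The next two lemmas both assume that a feasible plan of cost at most $B$ exists.

**Lemma 6.** *In time polynomial in $d$ and $N$, we can find a plan of cost at most $78B$ with at most $600(d+5)$ short vertices.*

**Lemma 7.** *If only $q$ vertices have negative balance, we can find a feasible plan of cost at most $10B$ in time $2^{O(d+q)}N^{O(1)}$.*

*Proof of Theorem 2.* Let $(X^*,U^*)$ be feasible with cost at most $B$. Then $(X^*+\overleftarrow X,\,U^*\setminus U)$ has cost at most $79B$. It is feasible for the residual instance, because
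$$\mathrm{net}_{X^*}(v)-\mathrm{net}_X(v)\le b_v+u(U^*_v)-\mathrm{net}_X(v)\le\mathrm{sp}(v)+u(U_v^*\setminus U).$$
The residual instance has $O(d)$ negative balances. Lemma 7 gives a feasible plan for it of cost at most $790B$. Its union with $(X,U)$ is feasible for the original instance. ∎

### 3.1 Reducing the Number of Short Vertices

We first introduce prices, which are used again in Subsection 3.3. Suppose that a collection of items has cost strictly below an integer vector $\bar B$ in every coordinate. Let $\xi_s\ge1$ be the slack in coordinate $s$. The *price* of a vector $y$ is $p(y)=\sum_sy_s/\xi_s$, and the price of an item is that of its cost vector. The current collection thus has price
$$p(\bar B)-d.\tag{1}$$

Suppose that we remove items of total price $\alpha$ and add items of total price $\beta<1$. Then $\xi_s$ is multiplied by $1+\alpha_s-\beta_s\ge(1+\alpha_s)(1-\beta_s)$, where $\alpha_s,\beta_s\ge0$ sum to $\alpha$ and $\beta$. Hence all slacks stay positive, and
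$$\textstyle\prod_s\xi_s\ \text{ is multiplied by at least }(1+\alpha)(1-\beta).\tag{2}$$

*Proof of Lemma 6.* Let $\bar B=78B$ and $\gamma=1/600$. We maintain a plan $(X,U)$ with positive slacks and a set $Z$ that contains all short vertices. Initially the plan is empty and $Z=V$. The potential is
$$\Psi=\sum_s\ln\xi_s-\gamma|Z|.$$
By (2), a move with $\alpha,\beta\le1/10$ increases $\Psi$ by at least its *gain*
$$0.9\alpha-1.1\beta-\gamma\cdot(\text{change in }|Z|).$$

Edge costs are nonzero, so $|X|\le78dN$. Below we construct polynomially many moves. We apply one whenever it is guaranteed to increase $\Psi$ by at least $\tau$, a sufficiently small inverse polynomial, and then recompute the prices. Since $-\gamma N\le\Psi\le d\ln(78N)$, the search stops in polynomial time. We analyze the final state.

*Expensive items.* Suppose that an arc of $X$ or a depot of $U$ has price above $2\gamma$. We can delete it and put its head or location into $Z$. This increases $\Psi$ by at least $\ln(1+2\gamma)-\gamma\ge0.8\gamma$. So every current item has price at most $2\gamma$.

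*A comparison plan.* Finding a feasible plan of minimum price is a metric CFL problem. Demands are unit clients, free supplies are facilities of cost zero, and depots are facilities. Distances are the prices of shortest paths. Metric CFL with non-uniform hard capacities has a deterministic $(5+\epsilon)$-approximation [5]. We use it to compute a feasible plan $(X',U')$ of polynomial size and of price
$$p'\le6p(B).$$

*Exchanging arcs.* Decompose $X'+\overleftarrow X$ into cycles and paths, so that exactly $\max(0,\mathrm{net}_{X'}(v)-\mathrm{net}_X(v))$ paths start at each $v$. To *apply* a walk in this decomposition, we add its arcs that come from $X'$ and delete those that come from $X$. This can decrease the spare only at its first vertex.

Each cycle forms a group. The paths starting at $v$, listed one after another, form a group together with the depots $U'_v\setminus U$. A group of total price at most $1/10$ gives one move: apply all its walks and open its depots. This leaves $Z$ unchanged and is valid because $(X',U')$ is feasible.

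Now consider a group of price $P>1/10$. Ignore its depots. Cut its list of arcs greedily into runs of price at most $1/10$, separated by single skipped arcs, so that a run and the next skipped arc together have price above $1/10$. There are at most $10P$ skipped arcs and at most $10P+1\le20P$ runs.

Each nonempty run gives a move. We apply the run and put into $Z$ its first vertex and, for a group of paths, also $v$. The additions to $Z$ and the skipped arcs of $X$ reduce the total gain of the group by at most $40\gamma P+20\gamma P=P/10$.

The gains of all these moves thus sum to at least $0.8p(X)-1.2p'$. Each gain is below $\tau$, so for small enough $\tau$,
$$p(X)\le1.5p'+1.\tag{3}$$

*Removing depots and members of $Z$.* We set up a transportation problem from *providers* to *tokens*.

- Each depot $h\in U\setminus U'$ is a token with need $u_h$ and value $p(h)$.
- Each $z\in Z$ is a token with need $\max(0,-\mathrm{sp}(z))$ and value $\gamma$.
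- Each vertex $v$ is a provider with offer $\max(0,\mathrm{sp}(v))+u(U'_v\setminus U)$. *Activating* it means opening $U'_v\setminus U$.

At each vertex $v$, the offer minus the total need equals
$$b_v+u(U'_v)-\mathrm{net}_X(v)\ge\mathrm{net}_{X'}(v)-\mathrm{net}_X(v).$$
Decomposing $X'+\overleftarrow X$ therefore shows that all needs can be met at shipping price at most $p(X)+p(X')$. Take an optimal basic solution, with shipments along shortest paths. It is integral, and its support is a forest. Extend the support to a spanning tree of the complete provider–token bipartite graph, and root it at a provider.

Any set of tokens can be removed from $U$ and $Z$ if we add their shipments to $X$ and activate their neighbours in the tree. Indeed, every removed token receives its full need, and no provider exceeds its offer. Instead of activating a provider, we may put it into $Z$.

Let $\pi_y\le2\gamma$ be the value of token $y$. Let $\beta_y$ be the price of its shipments plus that of activating its children. Then $\sum_y\beta_y\le p(X)+p'$. Call $y$ *cheap* if $\beta_y\le\pi_y/3$. Removing a cheap token and paying $\beta_y$ contributes at least $\pi_y/2$ to the gain.

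For a provider $v$, let $\Pi_v$ be the total value of its cheap children. We have two kinds of moves, both with $\alpha,\beta\le1/10$.

- If $\Pi_v>4\gamma$, remove cheap children of total value in $(4\gamma,6\gamma]$, and put $v$ into $Z$. The gain is at least $\gamma$.
- If $3p(U'_v\setminus U)\le\Pi_v\le4\gamma$, remove all cheap children and activate $v$. The gain is at least $\Pi_v/2-1.1\Pi_v/3\ge\Pi_v/8$.

In the final state we therefore have $\Pi_v\le3p(U'_v)+8\tau$ for every $v$. The tokens that are not cheap have total value at most $3(p(X)+p')$, and $p(U\cap U')\le p'$. Taking $8\tau N\le1$, we obtain
$$p(U)+\gamma|Z|\le3p(X)+7p'+1.$$
Together with (3), this gives
$$p(X)+p(U)+\gamma|Z|\le13p'+5\le78p(B)+5.$$
By (1), $p(X)+p(U)=78p(B)-d$. Hence $\gamma|Z|\le d+5$. ∎

### 3.2 Finding a Path with Prescribed Totals

For Lemma 7 we must track many sums while storing only a constant number of bits per sum on average. We use randomized counters, and refine a counter only after it has drifted.

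**Lemma 8.** *Consider an acyclic digraph with a source, a sink and arc weights in $\mathbb Q_{\ge0}^m$, and let $z\in\mathbb Z_{\ge0}^m$. Suppose that some source–sink path has total weight in $\prod_i[z_i,z_i+1]$. Then we can deterministically find a source–sink path whose total weight is within 9 of $z$ in every coordinate. The running time is polynomial in the input size and in $\prod_i(z_i+2)$.*

*Proof.* Delete every arc whose weight exceeds $z_i+1$ in some coordinate $i$, and set $Y_i=2z_i+7$. We define a game between two players, Walker and Checker.

A position records the current node, whose turn it is, and how many *raises* each player has made. For each $i$ it also records a level $r_i\ge0$ and an estimate $y_i$, which is a multiple of $\varepsilon_i=8^{-r_i}/Y_i$. A raise increases one level by one. Each player may make at most $3m$ raises in total. Play starts at the source with all levels and estimates zero.

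A round has three parts.

1. Walker makes any number of raises, and then Checker does.
2. Walker traverses an arc, of weight $a$ say.
3. Independently for each $i$, the number $y_i+a_i$ is rounded without bias to an adjacent multiple of $\varepsilon_i$. The result is the new $y_i$.

Walker loses as soon as some $y_i>z_i+5$, so $y_i\le Y_i$ always holds. Otherwise the game ends at the sink or at a node with no outgoing arc. Walker wins exactly when it ends at the sink with all $y_i\ge z_i-4$.

The levels sum to at most $6m$, so there are at most $2^{7m}$ level vectors. Each allows at most $\prod_i(8^{r_i}Y_i^2+1)$ vectors of estimates. Backward induction thus computes, within the stated time, Walker's optimal winning probability $\mathrm{val}$ at every position. These values are rationals of polynomial bit length, because every one-coordinate rounding probability has a denominator dividing the common denominator of the weights.

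Let $x_i$ be the sum of the rounding errors in coordinate $i$ since $r_i$ last changed. It depends on the history and is not part of the position. A player is *careful* if, on each turn, that player raises exactly the levels with $|x_i|\ge2^{-r_i}$, as long as raises remain. For a careful player, define
$$\Phi=(\text{number of raises by this player})+\sum_i\Big(4^{r_i}x_i^2+2^{-r_i}(1-y_i/Y_i)\Big).$$

Initially $\Phi=m$, and all its terms are always nonnegative. No raise by either player increases $\Phi$, since a raise by the careful player removes a term $4^{r_i}x_i^2\ge1$. A rounding error has mean zero and variance at most $\varepsilon_ia_i$. Since $4^{r_i}\varepsilon_ia_i=2^{-r_i}a_i/Y_i$, part 3 of a round does not increase $\Phi$ in expectation.

Suppose that $\Phi<3m$ at the end. Then the careful player never ran out of raises. So $|x_i|<2^{-r_i}$ before every rounding, and $|x_i|<2\cdot2^{-r_i}$ after it. Summing over the levels shows that every estimate was always within 4 of the true total.

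If Walker follows the promised path and is careful, she therefore wins whenever her final $\Phi$ is below $3m$. By Markov's inequality, this has probability at least $2/3$ against any Checker. Hence $\mathrm{val}\ge2/3$ at the start.

Now simulate one play. Walker makes value-maximizing moves, Checker is careful, and $\Phi$ refers to Checker. At each rounding, choose the outcome that maximizes $\mathrm{val}-\Phi/(3m)$ among the at most $2^m$ outcomes. This quantity starts at $1/3$ or more and never decreases. At the end, $\mathrm{val}\in\{0,1\}$, so $\mathrm{val}=1$ and $\Phi<3m$. Thus $y_i\in[z_i-4,z_i+5]$, and the true totals are within 4 of the estimates. ∎

### 3.3 Instances with Few Demand Vertices

Call the $q$ vertices with negative balance *terminals*. We may assume that $q\ge1$. Lemma 8 controls totals only approximately, whereas demands must be met exactly. The following lemma supplies the correction.

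**Lemma 9.** *In polynomial time we can compute positive prices $p$ with $p(B)\le d+2q$, an order $t_1,\dots,t_q$ of the terminals, and integers $\lambda_1,\dots,\lambda_{q-1}\ge0$, with the following properties.*

*(a) If $a\le i<b$, every path between $t_a$ and $t_b$ has price above $2^{-\lambda_i}/8$.*

*(b) Let $x\in\mathbb Z^q$ have sum zero and satisfy $|x_1+\dots+x_i|\le2^{\lambda_i}/4$ for all $i<q$. Then we can compute a multiset of arcs of cost at most $B$ whose net outflow is $x_i$ at $t_i$ and zero elsewhere.*

*Proof.* We maintain a spanning tree on the terminals. Each tree edge $e$ has an integer level $\lambda_e\ge0$ and a path $P_e$ in the graph joining its ends. We reserve $2^{\lambda_e}-1$ copies of $P_e$. Slacks and prices refer to the reserved items and to $\bar B=B$. Let $\lambda(t,t')$ be the least level on the tree path from $t$ to $t'$.

Start with any tree and all levels zero. Use the potential $(3/2)^{\sum_e\lambda_e}\prod_s\xi_s$ and the following moves.

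- If $(2^{\lambda_e}-1)p(P_e)>2$, lower $\lambda_e$ by one. This releases price above 1. By (2), the potential grows by a factor of at least $4/3$.
- Suppose that a shortest path $P$ between distinct terminals $t,t'$ satisfies $2^{\lambda(t,t')+1}p(P)\le1/4$. Replace an edge of least level on their tree path by the edge $tt'$, with path $P$ and level $\lambda(t,t')+1$. The potential grows by a factor of at least $9/8$.

Slacks stay positive, so $2^{\lambda_e}\le N$, and the potential lies in $[1,N^{d+q}]$. The process therefore stops in polynomial time. The reserved price is then at most $2q$, so (1) gives $p(B)\le d+2q$. Moreover, every path between $t$ and $t'$ has price above $2^{-\lambda(t,t')}/8$.

Root the tree and number its vertices in preorder. A *$j$-block* is a component of the forest formed by the edges of level at least $j$. Let $\rho_j(t)$ be the highest vertex of the $j$-block of $t$. Order the terminals lexicographically by the numbers of $\rho_0(t),\rho_1(t),\dots$, and set $\lambda_i=\lambda(t_i,t_{i+1})$. Every block is an interval of this order. So $a\le i<b$ implies $\lambda(t_a,t_b)\le\lambda_i$, which proves (a).

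For (b), let $Q$ be the set of terminals below a tree edge $e$, and let $Q_j=\{t:\rho_j(t)\in Q\}$. Then
$$\emptyset=Q_0\subseteq Q_1\subseteq\dots\subseteq Q_{\lambda_e+1}=Q.$$
For $j\le\lambda_e$, the set $Q_{j+1}\setminus Q_j$ consists of those $t$ in the $j$-block containing $e$ for which $\rho_{j+1}(t)\in Q$. Since $Q$ is an interval of the preorder, this set is an interval of our order. It is also a union of $(j+1)$-blocks, so each index $i$ at one of its interior boundaries has $\lambda_i\le j$. The sum of $x$ over it thus has absolute value at most $2^j/2$.

Summing over $j$ gives $|x(Q)|<2^{\lambda_e}$, and hence $|x(Q)|\le2^{\lambda_e}-1$. Routing $x$ along the tree therefore uses only reserved paths. ∎

*Proof of Lemma 7.* Apply Lemma 9, and let $D_i=-b_{t_i}$. A *routing* consists of a set $U$ of depots and $\sum_iD_i$ walks. Each walk has at most $|V|$ edges and ends at a terminal. At most $\max(0,b_v)+u(U_v)$ walks may start at each $v$. By flow decomposition, there is a routing of cost at most $B$ in which exactly $D_i$ walks end at $t_i$. Call it the *reference routing*.

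For each vertex, fix a nearest terminal under $p$. The *origin* of a walk is the index of the terminal fixed for its first vertex. Its *destination* is the index of its last vertex. A walk of price $P$ with origin $a$ and destination $b$ shows that $t_a$ and $t_b$ are within distance $2P$.

*The intervals to be tracked.* For $1\le i<q$, let $2^{\omega_i}$ be the largest power of two that divides $|\{i'\le i:\lambda_{i'}=\lambda_i\}|$. Then $\sum_i\omega_i\le q$. Let $i^-$ be the largest $i'<i$ such that either $\lambda_{i'}<\lambda_i$, or $\lambda_{i'}=\lambda_i$ and $\omega_{i'}>\omega_i$. If there is none, let $i^-=0$. Define
$$I_i=\{i^-+1,\dots,i\},\qquad\eta_i=2^{\lambda_i-\omega_i}/320.$$

Intervals with the same pair $(\lambda,\omega)$ are disjoint, because a multiple of $2^{\omega+1}$ lies between any two odd multiples of $2^\omega$.

Let $J(i)$ be the set of positive terms of the sequence $i,i^-,(i^-)^-,\dots$. The intervals $I_j$ with $j\in J(i)$ partition $\{1,\dots,i\}$. Their pairs $(\lambda_j,\omega_j)$ are distinct and have $\lambda_j\le\lambda_i$. Summing two geometric series gives
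$$\sum_{j\in J(i)}\eta_j\le2^{\lambda_i}/80.\tag{4}$$

For a routing, let $\mathrm{in}_i$ count the walks with destination in $I_i$ and origin outside it. Let $\mathrm{out}_i$ count those with origin in $I_i$ and destination outside it. Let $O_i$ count the walks with origin at most $i$, and let $E_i$ count those with destination at most $i$. Then
$$E_i=O_i+\sum_{j\in J(i)}(\mathrm{in}_j-\mathrm{out}_j).\tag{5}$$

*Guessing the counts.* Suppose that a walk of price $P$ is counted in $\mathrm{in}_i$ or $\mathrm{out}_i$. Then the boundary after $i$ or the boundary after $i^-$ separates its origin from its destination. Lemma 9(a) gives $2^{-\lambda_i}<16P$. The walk is counted for at most two intervals with any given pair $(\lambda,\omega)$. So the sum of $2^{-\lambda_i-\omega_i}$ over all these $i$ is at most $128P$.

For the reference routing, set $z_i^+=\lfloor\mathrm{in}_i/\eta_i\rfloor$ and $z_i^-=\lfloor\mathrm{out}_i/\eta_i\rfloor$. Its price is at most $d+2q$, so
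$$\sum_i4^{-\omega_i}(z_i^++z_i^-)\le320\cdot128\,(d+2q).$$
We have $\ln(z+2)\le\omega\ln4+1+4^{-\omega}z$ for all $z,\omega\ge0$. It follows that
$$\prod_i(z_i^++2)(z_i^-+2)\le\Gamma$$
for an explicit $\Gamma=2^{O(d+q)}$. Since $\sum_{z\ge0}(z+2)^{-2}<1$, at most $\Gamma^2$ nonnegative integer vectors satisfy this inequality. We try all of them, and keep any resulting plan that is feasible and has cost at most $10B$.

Consider the correct vector, and define
$$\hat O_i=D_1+\dots+D_i-\sum_{j\in J(i)}\eta_j(z_j^+-z_j^-).$$
By (4) and (5), the reference routing satisfies
$$|O_i-\hat O_i|\le2^{\lambda_i}/80\qquad\text{for all }i<q.\tag{6}$$

*Finding a routing.* We represent the routings that satisfy (6) by the source–sink paths of an acyclic digraph of size $N^{O(1)}$.

Process the vertices in order of the index of their fixed terminal. At each vertex, first decide on its depots one by one, and then generate its walks edge by edge. A node of the digraph stores the current vertex and depot, the supply remaining at that vertex, and the number of walks generated so far. It also stores the position and length of the current walk. After the last vertex with index $i$, the number of walks generated is $O_i$, so (6) can be enforced there. At the end we require exactly $\sum_iD_i$ walks.

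The arcs have weights in $d+2(q-1)$ coordinates. The first $d$ record the costs, with coordinate $s$ divided by $B_s$, and have target 0. The others record $\mathrm{in}_i/\eta_i$ and $\mathrm{out}_i/\eta_i$, and have targets $z_i^+$ and $z_i^-$. They are charged when a walk is completed, at which point its origin and destination are both known.

The reference routing meets the hypothesis of Lemma 8. In time $2^{O(d+q)}N^{O(1)}$ we therefore obtain a routing of cost at most $9B$ that satisfies (6) and
$$|\mathrm{in}_i-\eta_iz_i^+|\le9\eta_i,\qquad|\mathrm{out}_i-\eta_iz_i^-|\le9\eta_i.$$
By (4)–(6),
$$|E_i-(D_1+\dots+D_i)|\le19\cdot2^{\lambda_i}/80<2^{\lambda_i}/4.$$

Let $x_i$ be the number of walks ending at $t_i$, minus $D_i$. Add the arcs given by Lemma 9(b) to the arcs of the walks. The net outflow at each $v$ is then the number of walks starting at $v$ minus $\max(0,-b_v)$. This is at most $b_v+u(U_v)$, so the plan is feasible. Its cost is at most $10B$. ∎

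## 4 The Lower-Bounded $k$-Clustering Problem and Its Generalizations

Algorithm 1 opens only facilities of $A$. We can therefore handle constraints on the opened set when choosing $A$, without regard to the lower bound.

### 4.1 The Lower-Bounded $k$-Clustering Problem

We use the following consequence of [8, Theorem 9.1]. Suppose that linear functions can be optimized in polynomial time over the nonnegative part of the unit ball of a monotone symmetric norm. Then minimizing $\|c(A)\|$ over sets $A\subseteq\mathcal D$ with $|A|\le k$ has a deterministic polynomial-time 409-approximation.

**Theorem 3.** *Given $k$ and a uniform lower bound $L$, we can compute in deterministic polynomial time a list of $L$-clusterings, each opening at most $k$ facilities, with the following property. For every monotone symmetric norm, the list contains a solution whose cost is within an absolute constant factor of the optimum.*

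For a given norm, it then suffices to evaluate the norm on the list and take the best solution.

*Proof.* Let $\sigma^*$ be any feasible solution. Write $o=c(\sigma^*)$ and $\Delta=\max_jo_j$. Assume first that $\Delta>0$. For each $s\ge0$ with $2^s\le n$, let $\tau_s$ be the least number of the form $2^e\Delta$, with $e$ an integer, that is at least $\mathrm{Top}_{2^s}(o)$. These numbers are nondecreasing and lie in $[\Delta,2n\Delta]$. We can thus enumerate $\Delta$ and $\tau$ in polynomial time. The norm
$$\|x\|_\tau=\max_s\mathrm{Top}_{2^s}(|x|)/\tau_s$$
has a polyhedral unit ball with efficient separation, and $\|o\|_\tau\le1$.

Moving each facility of $\sigma^*$ to its nearest client at most doubles every connection cost. So [8] yields $A_0\subseteq\mathcal D$ with $|A_0|\le k$ and $\|c(A_0)\|_\tau\le818$. Replace each point of $A_0$ by its nearest facility to obtain $A$. Then $c(j,A)\le2c(j,A_0)+o_j$, so $\|c(A)\|_\tau\le1637$. For $2^s\le r<2^{s+1}$,
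$$\mathrm{Top}_r(c(A))\le2\,\mathrm{Top}_{2^s}(c(A))\le4\cdot1637\,\mathrm{Top}_r(o).$$
If $\Delta=0$, the same construction with the $\ell_1$ norm gives $c(A)=0$.

Run Algorithm 1 on every set $A$ obtained in this way. Lemma 1 and Theorem 1 complete the proof. ∎

Theorem 3 covers $k$-means, all $\ell_p$ norms and ordered $k$-median. It also covers any number of norm constraints at once, because a maximum of scaled monotone symmetric norms is again such a norm.

### 4.2 Opening Costs, Knapsack Constraints and Matroid Constraints

Let $\mathcal S$ be a downward-closed family of facility sets, and let $f_i\ge0$ be opening costs. We want to open a set $S\in\mathcal S$ and assign the clients to it so as to minimize $f(S)+\|c(\sigma)\|$. Here the norm is monotone and symmetric, and we can evaluate it.

**Theorem 4.** *If this problem has a polynomial-time $\rho$-approximation without lower bounds, then it has a polynomial-time $C(\rho+1)$-approximation with a uniform lower bound, violating no constraint.*

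*Proof.* Let $\mathrm{OPT}$ be the optimum with the bound. Dropping the bound cannot increase the optimum, so the given algorithm finds $A\in\mathcal S$ with $f(A)+\|c(A)\|\le\rho\,\mathrm{OPT}$. Every subset of $A$ belongs to $\mathcal S$ and has opening cost at most $f(A)$. By Theorem 1, the best output of Algorithm 1 costs at most $f(A)+C\|c(A)\|+C\,\mathrm{OPT}$. ∎

For example, Deng and Zhang [10, Theorem 6] give the ratios 41.6 for ordered knapsack median and 19.8 for ordered matroid median. Both problems thus keep constant ratios under a uniform lower bound.

## 5 Performance of the Algorithms

For a uniform bound, Theorem 4 replaces the loss of order $1/(1-\alpha)$ in [14] by a constant at $\alpha=1$, and does so for every monotone symmetric norm. The result is qualitative. Both the constant $C$ and the exponent of the running time are very large. For the sum and the maximum, the specialized algorithms cited in Section 1 have much better ratios.

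Theorem 1 needs the bound to be uniform. Place $L$ clients at each of two distinct points, and give each point two facilities, with bounds $L$ and $L+1$. Let $A$ consist of the two facilities with bound $L+1$. Then $c(A)=0$ and the optimum is zero, but every feasible solution inside $A$ has positive cost.

We do not know whether Theorem 3 extends to facility-dependent bounds. We have also not treated the prize-collecting problem of [14].
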